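# The cost of Wasserstein information criteria: a dichotomy at $p=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein information criteria score an experiment by the expected Wasserstein-$p$ transport cost between prior and posterior. We show that the exponent $p$ decides whether they can be computed in high dimension. Take a Gaussian prior on a Hilbert space, a smooth bounded forward map and one noisy scalar observation. For every $p\in[1,\infty)$ other than $2$, evaluating the criterion to accuracy $\varepsilon$ takes $\exp(\varepsilon^{-\Theta(1)})$ forward evaluations, and so does choosing between two designs. The lower bound holds for models whose typical posteriors are strongly log-concave and almost equal to the prior. On the same models the Wasserstein-$2$ criterion has polynomial cost, and the expected information gain costs $O(\varepsilon^{-2})$. We obtain the same dichotomy for optimal transport near the standard Gaussian measure on $\mathbb R^n$, and for the energy of the Gaussian $q$-Laplace equation.

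## 1 Introduction

Optimizing an experiment is worthwhile only if the optimization is affordable. In Bayesian optimal experimental design (OED) for inverse problems, the main expense is evaluating the forward model. A basic question about any design criterion is therefore how many evaluations it requires.

Let the unknown $X$ have prior $\mu$, and let a design $\theta$ produce the data
$$Y=\mathcal G(X;\theta)+\mathcal E, \tag{1.1}$$
with posterior $\mu^Y_\theta$. Two classical criteria are the expected information gain (EIG), $\mathbb E\,\mathcal D_{\rm KL}(\mu_\theta^Y\|\mu)$, and the expected negative squared distance (NSD), $-\mathbb E\|X-\mathbb E[X|Y]\|^2$. Helin, Marzouk and Rojo-Garcia [9] introduced the Wasserstein information criteria
$$U_p(\theta)=\mathbb E\,W_p^p(\mu,\mu^Y_\theta),\qquad 1\le p<\infty. \tag{1.2}$$
They found a closed form for $U_2$ in linear-Gaussian models and proved that $U_1$ is stable under empirical approximation of the prior. They left efficient computation in high dimension open. As a way forward they proposed learning conditional transport maps for $p=2$, and possibly for other exponents.

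We prove that for the other exponents no efficient general method exists, even for models in which Bayesian inference itself is easy.

### 1.1 Our contribution

- For every $p\ne2$, estimating $U_p^{1/p}$ to accuracy $\varepsilon$ requires $\exp(\varepsilon^{-c})$ forward evaluations, as does selecting the better of two designs (Theorem 3.1). This covers all randomized adaptive algorithms, with access to derivatives. It is sharp up to the value of $c$ (Theorem 4.1).

- On the same class of models, $U_2$ has polynomial cost (Theorem 4.2), and EIG and NSD cost $O(\varepsilon^{-2})$ (Theorem 4.1).

- Consider measures on $\mathbb R^n$ whose potential is within $1/n$ of the standard Gaussian potential in $C^k$. Their $W_p$ distance to the Gaussian can be computed to every inverse polynomial accuracy with polynomially many queries if and only if $p=2$. Otherwise $2^{cn/\log n}$ queries are needed (Theorems 3.2 and 4.2).

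- The same lower bound holds for the energy of the Gaussian $q$-Laplace equation with smooth data, for every $q\in(1,\infty)\setminus\{2\}$ (Theorem 3.3).

The substance of the paper is the lower bound for $1<p<\infty$, $p\neq 2$. In this range the cost is strictly convex, and the result applies arbitrarily close to the quadratic case. The endpoint $p=1$ comes out of the same construction. The upper bounds use standard tools and are included to locate the threshold.

The proof uses $p\ne2$ twice. First, an $L^2$ flow problem is solved by a random walk, which an algorithm can simulate, whereas an $L^p$ flow can use routes that no exploration detects. Second, a strong oscillating flux in one coordinate makes transport in the other coordinates almost free if $p<2$, and very expensive if $p>2$. A small change of the density can thus create conductors or insulators in Gaussian space.

### 1.2 Literature overview

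Bayesian OED is surveyed in [4, 10]. Transport-based criteria have been developed further by Kerrigan, Naesseth and Rainforth [12], by Yang, Dong and Wu [23], and by Wu, Liang and Yang [22], who apply neural transport solvers in high dimension.

Estimating Wasserstein distances from samples suffers from the curse of dimensionality [15], but such lower bounds do not cover algorithms that evaluate the density. Computing them to exponentially small error is #P-hard [19], which does not exclude a cost polynomial in $1/\varepsilon$. Beigi et al. [3] construct polynomial-time transports from product measures that attain the Knothe–Rosenblatt cost. We know of no earlier superpolynomial lower bound on density evaluations for a strictly convex cost between log-concave measures. Theorem 3.3 may be contrasted with semilinear heat equations, for which Monte Carlo methods have polynomial cost [11].

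The closest work in method is the lower bound of Behnezhad, Roghani and Rubinstein [2] for estimating the size of a maximum matching. From it we take the strategy of reducing the exploration of a random graph to a Markov chain with hidden labels on a forest; see also [7]. Their instances rely on the vertex capacities of the matching problem, so we need different chains. We also use coupling from the past [18] and bit-fixing routing [20].

The comparison of $W_p$ with a negative Sobolev norm is well known [14, 16]. Section 4.2 combines the Gaussian form of the Monge–Ampère equation [6] with the semigroup approach to Schauder estimates [5]. Dimension-free Lipschitz bounds for the corresponding Brenier maps, without a smallness assumption, are due to Gwóźdź [8].

Section 2 fixes the model of computation and linearizes the criterion. Section 3 states and proves the lower bounds. Section 4 gives the algorithms, and Section 5 discusses what remains open.

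## 2 Wasserstein criteria and query complexity

### 2.1 Setting

**Assumption 2.1.** The parameter space is $\ell^2$ and $\mu=\mathcal N(0,C_0)$, where $C_0=\operatorname{diag}(c_j)$, $c_j=j^{-\alpha}$ and $\alpha>1$. The observation in (1.1) is scalar and $\mathcal E\sim\mathcal N(0,1)$.

We drop $\theta$ and identify a design with its forward map. Fix an integer $k\ge2$. Let $\|\mathcal G\|_{C^k}=\max_{0\le i\le k}\sup_x\|D^i\mathcal G(x)\|$, with operator norms, and put $\mathfrak G(L)=\{\mathcal G:\|\mathcal G\|_{C^k}\le L\}$.

**Definition 2.2.** An *algorithm* chooses query points adaptively and at random, and may perform arbitrary computations. A query returns the value of the unknown function and all its existing derivatives at the chosen point. The algorithm must succeed with probability at least $2/3$ on every admissible input. We write $N_p(\varepsilon,L)$ for the least number of queries that suffices to estimate $U_p^{1/p}$ to within $\varepsilon$ on $\mathfrak G(L)$.

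Our upper bounds use function values only. Throughout, $q$ is the exponent conjugate to $p$, $\bar p=\max(p,2)$, and $\varphi$ is the standard normal density. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $p,k,\alpha$.

### 2.2 Wasserstein distance and negative Sobolev norms

In Lemma 2.3, $\mu$ is any nondegenerate centred Gaussian measure on $\mathbb R^n$ with covariance at most $I$. Write $\|\cdot\|_s$ for the norm of $L^s(\mu)$ and $\mu g=\int g\,d\mu$. Define
$$\|g\|_{-1,p}=\sup\Big\{\int(g-\mu g)\,\phi\,d\mu:\ \phi\text{ Lipschitz},\ \|\nabla\phi\|_q\le1\Big\}.$$
A vector field $V$ is a *flux* for $g$ if $\int g\phi\,d\mu=\int V\cdot\nabla\phi\,d\mu$ for all Lipschitz $\phi$. In that case $\|g\|_{-1,p}\le\|V\|_p$.

**Lemma 2.3.**

(i) Every centred $g\in L^{\bar p}(\mu)$ has a flux with $\|V\|_{\bar p}\le C\|g\|_{\bar p}$.

(ii) If $\nu=f\mu$ is a probability measure and $|\log f|\le\delta$, then
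$$e^{-\delta}\|f\|_{-1,p}\le W_p(\mu,\nu)\le e^{\delta}\|f\|_{-1,p}.$$

*Proof.* For $p>1$, the Hahn–Banach theorem provides a flux for $g-\mu g$ with $\|V\|_p=\|g\|_{-1,p}$. Claim (i) follows from this, applied with exponent $\bar p$, and the Gaussian Poincaré inequality $\|\phi-\mu\phi\|_s\le C_s\|\nabla\phi\|_s$ for $1\le s<\infty$ [17].

For $p=1$, claim (ii) is Kantorovich duality. Let $p>1$ and let $V$ be an optimal flux for $f-1$. The densities $f_t=1-t+tf$ solve the continuity equation with velocity $V/f_t$. By [1, Thm. 8.3.1],
$$W_p(\mu,\nu)\le\int_0^1\|V/f_t\|_{L^p(f_t\mu)}\,dt\le e^\delta\|V\|_p .$$

Conversely, let $T$ be the optimal map, $T_t=(1-t)\,\mathrm{id}+tT$ and $\nu_t=(T_t)_\sharp\mu$. The approximate differential of $T$ is diagonalizable with nonnegative eigenvalues [1, Thm. 6.2.7], so $\det\nabla T_t\ge(\det\nabla T)^t$. In terms of Lebesgue densities, log-concavity of $\mu$ gives
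$$\nu_t(T_tx)\le\mu(x)^{1-t}\nu(Tx)^t\le e^\delta\mu(T_tx).$$
Hence
$$\int\phi\,d(\nu-\mu)\le W_p(\mu,\nu)\int_0^1\|\nabla\phi\|_{L^q(\nu_t)}dt\le e^\delta W_p(\mu,\nu)\|\nabla\phi\|_q.\qquad\square$$

If $\mathcal G$ depends on finitely many coordinates, the remaining coordinates are a common product factor of prior and posterior. They do not affect $W_p$, so Lemma 2.3 applies.

**Lemma 2.4.** Suppose $\mathcal G$ depends on finitely many coordinates and $|\mathcal G|\le\eta\le1$. With $m_p=(\mathbb E|\mathcal E|^p)^{1/p}$,
$$\big|U_p^{1/p}-m_p\|\mathcal G\|_{-1,p}\big|\le C\eta^2 .$$

*Proof.* The density $f_y=d\mu^y/d\mu$ is proportional to $\exp(y\mathcal G-\mathcal G^2/2)$. Thus $|\log f_y|\le2\eta(1+|y|)$ and
$$|f_y-1-y(\mathcal G-\mu\mathcal G)|\le C\eta^2e^{C|y|}.$$
Lemma 2.3 gives $\|\mathcal G\|_{-1,p}\le C\eta$ and $W_p(\mu,\mu^y)=|y|\,\|\mathcal G\|_{-1,p}+O(\eta^2e^{C|y|})$. Take the $L^p$ norm in $Y$ and use $|Y-\mathcal E|\le\eta$. $\square$

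## 3 Lower bounds with Gaussian prior

Throughout this section, $p\in[1,\infty)$ and $p\ne2$.

**Experimental design.** Our main result concerns both evaluating and optimizing the criterion.

**Theorem 3.1.** Let Assumption 2.1 hold. There is $c>0$ such that the following hold for all small $\varepsilon$ and all $L\ge\sqrt\varepsilon$.

(i) $N_p(\varepsilon,L)\ge\exp(\varepsilon^{-c})$.

(ii) Suppose an algorithm receives two designs in $\mathfrak G(L)$ and selects one whose value of $U_p^{1/p}$ is within $\varepsilon$ of the larger value. Then it needs at least $\exp(\varepsilon^{-c})$ queries.

**Optimal transport.** Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$.

**Theorem 3.2.** There are $c,C>0$ such that, for large $n$, estimating $W_p(\gamma_n,\nu)$ to within $n^{-C}$ for all $\nu\propto e^{-\Phi}\gamma_n$ with $\|\Phi\|_{C^k}\le1/n$ requires $2^{cn/\log n}$ queries to $\Phi$.

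**The $q$-Laplace equation.** Both theorems follow from the next one.

**Theorem 3.3.** Let $\alpha\ge0$ and equip $\mathbb R^n$ with $\mu=\mathcal N(0,\operatorname{diag}(j^{-\alpha}))$. There are $c,C>0$ such that, for large $n$, estimating $\|g\|_{-1,p}$ to within $n^{-C}$ for all smooth centred $g$ with $\|g\|_{C^k}\le1$ requires $2^{cn/\log n}$ queries.

For $p>1$, the number $-\frac1p\|g\|_{-1,p}^p$ is the infimum of the $q$-Laplace energy $\int(\frac1q|\nabla\phi|^q-g\phi)\,d\mu$. For $p=2$, in contrast, $\|g\|_{-1,2}^2$ is the time integral of the autocorrelation of $g$ along an Ornstein–Uhlenbeck process, which plain Monte Carlo estimates.

**Remark 3.4.** Let $\mathcal G\in\mathfrak G(\sqrt\varepsilon)$ and $|y|\le\varepsilon^{-1/4}$. Then $\mu^y$ is strongly log-concave and $d\mu^y/d\mu=1+O(\varepsilon^{1/4})$. Rejection sampling produces an exact posterior sample with $O(1)$ expected queries. Supplying such samples therefore does not circumvent Theorem 3.1.

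The proof has three steps. Section 3.1 constructs two Markov chains that look alike but have very different $L^p$ flow costs. Section 3.2 turns them into networks on the hypercube. Section 3.3 turns networks into smooth functions on Gaussian space.

### 3.1 Two indistinguishable Markov chains

Let $P$ be a symmetric Markov kernel on a finite set $\Omega$, and let $\mathsf h:\Omega\to[-1,1]$. An *exploration* grows a rooted forest adaptively. At each step it adds either a root with a uniform state, or a child of an existing vertex. The state of a child is drawn from $P(\omega,\cdot)$, where $\omega$ is the state of its parent. The explorer sees only the *labels* $\mathsf h(\omega)$ of the vertices.

The notation $L^s(P)$ refers to pairs $(\omega,\omega')$ with $\omega$ uniform and $\omega'\sim P(\omega,\cdot)$.

**Proposition 3.5.** Let $D\ge2$ and $\ell\ge10D$ be integers. There are a set $\Omega$ with $|\Omega|\le\ell^D$, a label function $\mathsf h$, symmetric kernels $P_0,P_1$, and numbers $A,B$ with
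$$\ell^{-2}\le B\le4D/\ell,\qquad AB\le CD^2\ell^{-|1-2/p|},$$
such that the following hold.

(a) There is an antisymmetric $F$ with $\sum_{\omega'}P_1(\omega,\omega')F(\omega,\omega')=\mathsf h(\omega)$, $\|F\|_{L^p(P_1)}\le A$ and $|F|\le40\ell^4$.

(b) There is $\mathsf u:\Omega\to[-1,1]$ with $\mathbb E[\mathsf h\mathsf u]\ge1/(4D)$ and $\|\mathsf u(\omega)-\mathsf u(\omega')\|_{L^q(P_0)}\le B$.

(c) For every exploration with at most $Q$ vertices, the laws of the transcript under $P_0$ and $P_1$ differ by at most $4Q2^{-D}$ in total variation.

*Proof for $p>2$.* Let $\Omega=\{1,\dots,8\ell\}$. Put $\mathsf h=1$ on $[1,\ell]$, $\mathsf h=-1$ on $(7\ell,8\ell]$, and $\mathsf h=0$ elsewhere. With probability $\beta=(2D/\ell)^2$ the chain is *reset* to a uniform state. Otherwise it proposes a fair step $\pm1$. A step is refused if it leaves $\Omega$. Under $P_0$ it is also refused if it crosses between $4\ell$ and $4\ell+1$. Both kernels are symmetric.

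For (a), set
$$F(i,i+1)=-F(i+1,i)=\frac{\sum_{j\le i}\mathsf h(j)}{P_1(i,i+1)},$$
and $F=0$ otherwise. Then $|F|\le A:=3\ell$.

For (b), let $\mathsf u=1$ on the left half of $\Omega$ and $\mathsf u=-1$ on the right half. Then $\mathbb E[\mathsf h\mathsf u]=1/4$. Under $P_0$ only resets change $\mathsf u$, so we can take $B=2\beta^{1/q}$. The bound on $AB$ holds because $1-2/q=-|1-2/p|$.

For (c), generate the root states, resets and steps independently in advance, on an infinite forest containing every possible exploration. Let $Z=(2\ell,6\ell]$. Define a *frozen* chain from the same variables. It takes a special value $*$, with label $0$, whenever it would land in $Z$, and it keeps this value until a reset lands outside $Z$. Where the frozen state is not $*$, it equals the true state under both kernels.

Condition on all frozen states. The edges from $*$ to $*$ then carry independent variables. Each is a reset into $Z$ with probability at least $\beta/2$, and otherwise a fair step.

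Take a vertex with frozen state $*$. Follow its ancestral line upward as long as the edges are steps from $*$ to $*$. The true state at the vertex reached lies in $Z$. If the true label of the starting vertex is nonzero, the chain has since crossed $(\ell,2\ell]$ or $(6\ell,7\ell]$, where no step is refused. So the partial sums $S_j$ of the steps, read upward, reach $\ell/2$ in absolute value before the first reset.

Since $(1-\beta/2)\cosh\sqrt\beta\le1$, the processes $e^{\pm\sqrt\beta S_j}$, set to zero at the first reset, are supermartingales. The event therefore has probability at most $2e^{-\sqrt\beta\ell/2}=2e^{-D}$.

Now run the exploration on the frozen labels. Given its own randomness, the vertices it visits are determined by the frozen states. Under either kernel, all of them have the same true and frozen label with probability at least $1-2Qe^{-D}$. This proves (c). $\square$

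*Proof for $p<2$.* Let $\Omega=\{1,\dots,\ell\}^D$, $a(i)=(2i-\ell-1)/\ell$ and $\mathsf h(\omega)=a(\omega_1)$. There are $D$ *bonds*. For $j<D$, bond $j$ acts by the map $s_j$ that swaps coordinates $j$ and $j+1$. Bond $D$ acts by $s_D:\omega_D\mapsto\ell+1-\omega_D$ under $P_1$, and acts trivially under $P_0$. One transition has two stages.

1. A fair coin selects the even or the odd bonds. Each selected bond fires independently with probability $\sigma=1/(200D\ell^2)$.
2. Each coordinate receives an independent increment, equal to $+1$ or $-1$ with probability $1/(2D)$ each, and $0$ otherwise. The result is clipped to $[1,\ell]$.

The first stage applies a random involution. Its kernel commutes with the symmetric kernel of the second stage. Hence $P_0$ and $P_1$ are symmetric. Also $P_1(\omega,s_j\omega)\ge\sigma/10$.

For (a), put $g_j(\omega)=a(\omega_j)-a(\omega_{j+1})$ for $j<D$, and $g_D(\omega)=a(\omega_D)$. Then $g_j\circ s_j=-g_j$ and $\sum_jg_j=\mathsf h$. So
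$$F(\omega,\omega')=\sum_{j:\ s_j\omega=\omega'}\frac{g_j(\omega)}{P_1(\omega,\omega')}$$
satisfies (a) with $A=20D\sigma^{-1/q}$.

For (b), take $\mathsf u(\omega)=D^{-1}\sum_ja(\omega_j)$. Then $\mathbb E[\mathsf h\mathsf u]=(\ell^2-1)/(3\ell^2D)$. Swaps preserve $\mathsf u$, so we can take $B=2/\ell$. The bound on $AB$ holds because $2/q-1=-|1-2/p|$.

For (c), condition on the coins and reveal all other variables only when needed. The *task* $(v,j)$ is to compute coordinate $j$ of the state at the vertex $v$. Each added vertex $v$ creates the task $(v,1)$, and completed tasks are remembered. To carry out $(v,j)$, walk from $v$ toward its root. On each edge, read the increment of coordinate $j$ and whether a bond touching $j$ has fired. Stop in any of these cases:

- The composition of the clipped increments read so far is a constant map.
- The root is reached. Then read its $j$th coordinate.
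- A bond has fired. Then call the task for the other coordinate of that bond at the parent end of the edge.

Abort the whole exploration when a task with $j=D$ is created. Until then bond $D$ is never read, so the runs under $P_0$ and $P_1$ coincide.

Let $t_j\le Q$ be the expected number of distinct tasks at coordinate $j$. Call a crossing of an edge by a task at coordinate $j$ *fresh* if no task at that coordinate has crossed it before. Let $n_j$ be the expected number of fresh crossings at coordinate $j$. We claim that
$$n_j\le22D\ell^2\,t_j. \tag{3.1}$$

Within one task, the fresh increments are independent of everything read earlier. Extend the path beyond the root if necessary, and divide the fresh edges into consecutive blocks with $16\ell^2$ nonzero increments each. A block has expected size $16D\ell^2$.

Consider the sum of all increments, fresh or not, on the stretch of path spanned by a block. Given everything except the signs in the block, this sum is a constant plus $16\ell^2$ fair signs. It lies in $(-\ell,\ell)$ with probability at most $\ell(16\ell^2)^{-1/2}=1/4$.

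A composition of clipped increments with sum $S$ has the form $i\mapsto\min(i_+,\max(i_-,i+S))$, where $1\le i_-\le i_+\le\ell$. It is constant when $|S|\ge\ell$. A task therefore uses at most $4/3$ blocks in expectation, and Wald's identity gives (3.1).

A task at coordinate $j\ge2$ is created by a firing of bond $j-1$ or $j$, and each firing creates at most one distinct task at coordinate $j$. The indicator of bond $i$ on an edge is first read during a fresh crossing at coordinate $i$ or $i+1$. Hence, with $n_D=n_{D+1}=0$,
$$t_j\le\sigma(n_{j-1}+2n_j+n_{j+1})\le\tfrac12\max_{i\ge j-1}t_i .$$
By induction, $\max_{i\ge j}t_i\le2^{1-j}Q$. The probability of aborting is at most $t_D\le 2^{1-D}Q$. $\square$

### 3.2 Networks on the hypercube

A *network* on $\{\pm1\}^n$ consists of a set $E$ of *open* edges and a centred function $h$ with $|h|\le1$. A query at a vertex $s$ returns $h(s)$ and the open edges at $s$.

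Let $s^i$ be $s$ with bit $i$ flipped, and let $(s,i)$ denote the edge from $s$ to $s^i$. A *flow* is a function with $f(s^i,i)=-f(s,i)$ that vanishes off $E$. We write
$$\operatorname{div}f(s)=\sum_if(s,i),\qquad \nabla_Eu(s,i)=(u(s)-u(s^i))\mathbf 1_E(s,i).$$
Norms use the uniform probability on $s$ and the counting measure on $i$.

**Proposition 3.6.** Let $b>0$. There are $c,C>0$, depending on $p$ and $b$, with the following property. For large $n$ there are $\Lambda\in[1,n^C]$ and two random networks $\mathsf N_0,\mathsf N_1$ such that:

(a) With probability at least $0.99$, $\mathsf N_1$ carries a flow with $|f|\le n^C$, $\|f\|_p\le\Lambda n^{-b}$ and $\|h-\operatorname{div}f\|_{\bar p}\le n^{-b}$.

(b) With probability at least $0.99$, $\mathsf N_0$ admits a function $u$ with $|u|\le1$, $\mathbb E_s[hu]\ge1/n$ and $\|\nabla_Eu\|_q\le1/\Lambda$.

(c) For every algorithm making at most $2^{cn/\log n}$ queries, the laws of the transcript on $\mathsf N_0$ and $\mathsf N_1$ differ by at most $0.01$ in total variation.

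*Proof.* Apply Proposition 3.5 with $\ell$ a large power of $n$ and $D=\lfloor n/(10\log_2\ell)\rfloor$, so that $|\Omega|\le2^{n/10}$. Let $K=2^{r/2}$, with $r$ an integer, be comparable to another power of $n$, chosen after $\ell$. Put $m=n-r-2$ and $N=2^m$.

One bit of the cube makes two disconnected copies of the construction below, with opposite signs of $h$, $f$ and $u$. This makes $h$ centred, and we ignore that bit from now on. The remaining bits specify a *site* $v\in\{\pm1\}^m$, one of $K^2$ *lanes*, and one of two layers, called *hub* and *transit*. The hub of $v$ is the subcube of the $K^2$ hub vertices with site $v$.

Give the sites independent uniform states $\omega_v$. For $\mathsf N_i$, put $\rho=|\Omega|P_i$. Given the states, place independent Poisson numbers of *wires* from $v$ to $w$, for each lane and each ordered pair $v\ne w$, with mean $\rho(\omega_v,\omega_w)/(KN)$.

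A wire stays in its lane. It goes from the hub of $v$ into the transit layer, changes the bits of $v$ into those of $w$ from left to right, and enters the hub of $w$. A transit vertex is *shared* if two wires visit it. A wire is *intact* if it has no shared vertex.

The open edges are all edges inside hubs and all wire edges with no shared endpoint. Set $h=\mathsf h(\omega_v)$ on the hub of $v$, and $h=0$ on the transit layer.

There are $2K^2N$ vertices and at most $KN$ wires in expectation. The pairs $(v,w)$ whose route passes a given transit vertex form a union of $m+1$ *rectangles* $S\times T$ with $|S||T|=N$. Each rectangle fixes the first $i$ bits of $w$ and the last $m-i$ bits of $v$.

*Claim (b).* Put $u=\mathsf u(\omega_v)$ on the hub of $v$ and on the unshared transit vertices of wires leaving $v$. Put $u=0$ elsewhere. Then $\nabla_Eu$ is supported on the last edges of wires. So $\mathbb E\|\nabla_Eu\|_q^q\le B^q/K$ if $q<\infty$, and $\|\nabla_Eu\|_\infty\le B$ if $q=\infty$. Take
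$$\Lambda=K^{1/q}/(200B)$$
and apply Markov's inequality. Moreover, $\mathbb E_s[hu]$ is half the average of the $N$ independent variables $(\mathsf h\mathsf u)(\omega_v)$. It exceeds $1/n$ with probability tending to one.

*Claim (a).* Send the flow $KF(\omega_v,\omega_w)/2$ along each intact wire from $v$ to $w$. Let $e$ be the resulting outflow at a hub vertex, and $\bar e(v)$ its average over the hub of $v$.

Inside each hub we add a flow with divergence $\bar e-e$. Let $e_i$ be the average of $e$ over the first $i$ lane bits. Then $e_i-e_{i-1}$ is odd in lane bit $i$, so it defines a flow in that direction, and these differences sum to $\bar e-e$.

At most one intact wire meets any vertex. The total flow therefore satisfies $|f|\le40K\ell^4$ and $\mathbb E\|f\|_p^p\le CnK^{-1}(KA)^p$. With probability at least $0.995$,
$$\|f\|_p\le CnAB\Lambda\le Cn^3\ell^{-|1-2/p|}\Lambda,$$
where $C$ does not depend on $\ell$ or $K$. Fix $\ell$ so that this is at most $\Lambda n^{-b}$.

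The residual $g=h-\operatorname{div}f$ vanishes on the transit layer and equals $\mathsf h(\omega_v)-\bar e(v)$ on the hub of $v$. By antisymmetry,
$$\bar e(v)=\frac1{2K}\sum F(\omega_v,\omega_w),$$
where the sum is over intact wires at $v$ and $w$ is the other end. Let $e^*(v)$ be the same sum over all wires at $v$. Given the states, $e^*(v)$ has mean $N^{-1}\sum_{w\ne v}(\rho F)(\omega_v,\omega_w)$ and variance $(2KN)^{-1}\sum_{w\ne v}(\rho F^2)(\omega_v,\omega_w)$. By Proposition 3.5(a),
$$\mathbb E\,|e^*(v)-\mathsf h(\omega_v)|^2\le C\ell^8\big(K^{-1}+|\Omega|^2/N\big).$$

Given a wire and the states of its ends, a rectangle in its lane contains at most $2/K$ other wires in expectation. This follows from the Mecke formula [13, Thm. 4.1]. So the wire fails to be intact with probability at most $2n^2/K$. Together these estimates give $\mathbb E|g|\le Cn^2\ell^4K^{-1/2}$.

The number of wires at $v$ is conditionally Poisson with mean $2KN^{-1}\sum_{w\ne v}\rho(\omega_v,\omega_w)$. Since $\rho\le\sqrt N$, this number divided by $K$ has bounded moments of every fixed order. Hence $\mathbb E|g|^j\le C_j\ell^{4j}$. By the Cauchy–Schwarz inequality,
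$$\mathbb E|g|^{\bar p}\le(\mathbb E|g|)^{1/2}\big(\mathbb E|g|^{2\bar p-1}\big)^{1/2}\le Cn\ell^{4\bar p}K^{-1/4}.$$
Choosing $K$ large and applying Markov's inequality proves (a).

*Claim (c).* We allow two stronger kinds of query. One returns the label of a site. The other returns all wires in one rectangle and lane, together with the labels of their ends. A network query can be answered by at most $2n^2$ of these.

It suffices to treat a deterministic algorithm making $Q_1\le2n^22^{D/4}$ such queries. Put $Q=2^{D/2}$. Call a site *known* once its label has been returned.

Consider an ideal experiment in which the wire counts have the constant mean $1/(KN)$. Declare failure if more than $Q$ sites become known. Also declare failure if the end of a newly returned wire on the larger side of the rectangle was already known, or is an end of another new wire. A query returns at most one new wire in expectation, and the larger side has at least $\sqrt N$ elements. So failure has probability at most
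$$2Q_1/Q+Q_1(Q+2)/\sqrt N=o(1).$$

Until failure, each new wire attaches a new leaf to a known site or to a new root. Assign states to these sites as in an exploration. By Proposition 3.5(c), the ideal transcripts under $P_0$ and $P_1$, stopped at failure, differ by at most $4Q2^{-D}=o(1)$.

It remains to compare the ideal experiment with the real one. Fix an outcome without failure, including the states of the known sites. Let $\mathcal U$ be the set of triples $(v,w,\text{lane})$ covered by the queries. The ideal probability of the outcome is
$$|\Omega|^{-\#\text{known}}\prod_{\text{wires}}\frac{\rho(\omega_v,\omega_w)}{KN}\cdot\exp\Big(-\frac{|\mathcal U|}{KN}\Big).$$
Its real probability is the same expression with the last factor replaced by
$$\mathbb E\Big[\exp\Big(-\frac1{KN}\sum_{\mathcal U}\rho(\omega_v,\omega_w)\Big)\,\Big|\,\text{known states}\Big].$$
The conditional mean of $\rho(\omega_v,\omega_w)$ equals $1$ unless both sites are known. By Jensen's inequality, the real probability is at least $\exp(-KQ^2|\Omega|/N)=1-o(1)$ times the ideal one. So the real and ideal laws differ by $o(1)$ in total variation. $\square$

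### 3.3 From networks to smooth functions

We work in $\mathbb R^{n+1}$ with $\mu=\mathcal N(0,\operatorname{diag}(c_j))$, where $c_j=j^{-\alpha}$ and $\alpha\ge0$. The variables $z=x_1$ and $t_i=x_{i+1}/\sqrt{c_{i+1}}$ are independent standard normal. Gradients are taken in $x$, and $e_z$ is the first basis vector. Put $s=\operatorname{sgn}(t)\in\{\pm1\}^n$ and $\lambda=1/n$.

The symbol $\lesssim$ hides a power of $n$ whose exponent depends on $p$ and $\alpha$, but not on $b$. The construction has two more parameters. The amplitude $R$ is a large power of $n$, chosen after $b$. The width $\xi$ is a large power of $1/n$, chosen after $R$. A term is *negligible* if these choices make it smaller than any prescribed power of $1/n$.

Fix a network $(E,h)$. For $a=1,\dots,5$, let $T_a$ be the set of $t$ such that either

- $|t_j|>a\lambda$ for all $j$, or
- there is an open edge $(s',i)$ with $s'_jt_j>a\lambda$ for all $j\ne i$.

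Thus $T_a$ consists of shrunken orthants, joined by corridors along the open edges. In the maximum norm, $T_{a+1}$ is at distance at least $\lambda$ from the complement of $T_a$.

**Charges and flows.** Let $\vartheta$ be smooth and even, zero on $[-5\lambda,5\lambda]$ and constant outside $[-6\lambda,6\lambda]$, with $\int\vartheta\varphi=1$ and $0\le\vartheta\le1+C/n$. Put $\Theta(t)=\prod_j\vartheta(t_j)\le C$ and
$$H_0(t)=h(s)\Theta(t).$$
The function $J(t)=\varphi(t)^{-1}\int_{|t|}^\infty\vartheta\varphi$ is bounded and satisfies $-(J\varphi)'=\operatorname{sgn}(t)\,\vartheta\varphi$. For a flow $f$, the product $s_if(s,i)$ does not depend on $s_i$. Let $V$ be the field with no $z$-component and with
$$V_{i+1}=\sqrt{c_{i+1}}\;s_if(s,i)\,J(t_i)\prod_{j\ne i}\vartheta(t_j). \tag{3.2}$$
Integration by parts shows that $V$ is a flux for $(\operatorname{div}f)(s)\,\Theta(t)$. It vanishes off $T_5$, and $|V|\le C\sum_i|f(s,i)|$.

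**Potentials.** Let $u$ be as in Proposition 3.6(b), and let $\lambda'\le\lambda$. Let $u_{\lambda'}(t)$ be the multilinear extension of $u$, evaluated at $t/\lambda'$ with each coordinate clipped to $[-1,1]$. Then $|u_{\lambda'}|\le1$ and $|\nabla u_{\lambda'}|\lesssim1/\lambda'$.

On $T_1$ at most one coordinate satisfies $|t_i|\le\lambda'$. If one does, the edge $(s,i)$ is open and $|\partial_{t_i}u_{\lambda'}|\le|\nabla_Eu(s,i)|/\lambda'$. Therefore
$$\int H_0u_{\lambda'}\,d\mu=\mathbb E_s[hu]\ge\frac1n,\qquad\|\mathbf 1_{T_1}\nabla u_{\lambda'}\|_q\lesssim(\lambda')^{-1/p}\Lambda^{-1}. \tag{3.3}$$

**The oscillating flux.** Choose a set $S\subset\mathbb R^n$ and a number $\kappa$ as follows.

- If $p<2$, let $\lambda'=\lambda\Lambda^{-p}/2$, $S=T_3\cap\{\min_j|t_j|>2\lambda'\}$ and $\kappa=\xi$.
- If $p>2$, let $S=\mathbb R^n\setminus T_3$ and $\kappa=\Lambda^{-q}/2$.

Let $\chi$ be the convolution of $\mathbf 1_S$ with a product mollifier supported in $[-\xi,\xi]^n$. The boundary of $S$ lies in $4n$ hyperplanes of the form $t_j=\text{const}$. So $\chi=\mathbf 1_S$ outside a set of measure $Cn\xi$.

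Define $z_0$ by $\mathbb P(|z|>z_0)=\kappa$. Let $\psi(z)$ be a smoothed square wave supported in $[-z_0,z_0]$, with period of order $\xi^2$ and transitions of width of order $\xi^4$. We choose it so that $|\psi|\le1$, so that $|\psi|=1$ on $[-z_0,z_0]$ outside a set of measure $\xi$, and so that it has a primitive $\Psi$ with $|\Psi|\le\xi^2$. Set
$$w=R\chi(t)\psi(z),\qquad H=H_0+zw-\partial_zw,\qquad I_0=\int|w|^p\,d\mu .$$

The field $we_z$ is a flux for $H-H_0$. The function $H$ is smooth and centred, and $\|H\|_{C^k}$ is at most a power of $n$.

Near any point, $H$ and $w$ are determined by one network query at $\operatorname{sgn}(t)$. Indeed, a corridor of $T_3$ that comes within $2\xi$ of $t$ belongs to an edge at $\operatorname{sgn}(t)$.

**Lemma 3.7.** Let $v=v(t)$ be Lipschitz and let $G>0$. Suppose that $\|v\|_\infty$, $\|\nabla v\|_\infty$, $G$ and $1/G$ are bounded by powers of $n$ fixed before $R$. Assume
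$$\int H_0v\,d\mu\ge1/n,\qquad\|\mathbf 1_{\{w=0\}}\nabla v\|_q\le G.$$
If $p<2$, assume also that $\nabla v=0$ on $\{\chi\ne0\}$. Then, up to a negligible term,
$$\|H\|_{-1,p}^p\ge I_0+(nG)^{-p}.$$

*Proof.* Put $\tau=n^{1-p}G^{-p}$ and $\phi=\tau v+R^{p-1}\chi\Psi$. We have $\chi\psi\in\{0,\pm1\}$ outside a set of measure $Cn\xi$, and $|\Psi\nabla\chi|\lesssim\xi$. So, up to negligible terms,
$$\int H\phi\,d\mu\ge I_0+\frac\tau n,\qquad\nabla\phi=\tau\nabla v+R^{p-1}\chi\psi\,e_z,$$
the second relation holding uniformly. Note that $\tau/n=(nG)^{-p}$.

If $p=1$, the two summands of $\nabla\phi$ have disjoint supports and are bounded by $1$. This proves the claim in that case.

Let $p>1$. On $\{|w|=R\}$ we have
$$\big(R^{2(p-1)}+\tau^2|\nabla v|^2\big)^{q/2}\le R^p+R^{2-p}\tau^2|\nabla v|^2 .$$
For $p>2$ this follows from concavity, and the last term is negligible. For $p<2$ it holds because $\nabla v=0$ there. Hence, up to a negligible term,
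$$\int|\nabla\phi|^q\,d\mu\le I_0+\tau^qG^q=I_0+\tau/n .$$
Young's inequality gives $\|H\|_{-1,p}^p\ge p\int H\phi\,d\mu-(p-1)\int|\nabla\phi|^q\,d\mu$, and the claim follows. $\square$

**Proposition 3.8.** Let $b$ be large enough. For large $n$ there is $\Delta\ge n^{-C}$, independent of the network, such that:

(a) If the network carries a flow as in Proposition 3.6(a), then $\|H\|_{-1,p}^p\le I_0+\Delta$.

(b) If it admits a function as in Proposition 3.6(b), then $\|H\|_{-1,p}^p\ge I_0+2\Delta$.

*Proof.* Write $\mathcal X=\|H\|_{-1,p}^p-I_0$. In case (a), let $V$ be the flux (3.2) and put $\tilde g(t)=(h-\operatorname{div}f)(s)\,\Theta(t)$. This function is centred and $\|\tilde g\|_{\bar p}\le Cn^{-b}$. By Lemma 2.3(i) it has a flux $V'(t)$ with no $z$-component and $\|V'\|_{\bar p}\le Cn^{-b}$.

*The case $p<2$: the set $S$ conducts.* In case (a), $we_z+V+V'$ is a flux for $H$, and
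$$|we_z+V+V'|^p\le(w^2+2|V|^2)^{p/2}+2|V'|^p .$$
The difference $(w^2+2|V|^2)^{p/2}-|w|^p$ is always at most $2|V|^p$. Where $|w|=R$, it is at most $2R^{p-2}|V|^2$, which is negligible.

Outside a set of measure $Cn\xi$, the conditions $V\ne0$ and $|w|\ne R$ force $\min_j|t_j|\le2\lambda'$. This event is independent of $s$ and has probability at most $Cn\lambda'$. Thus
$$\mathcal X\lesssim\lambda'\|f\|_p^p+n^{-bp}\lesssim n^{-bp}.$$

In case (b), let $\zeta(t)=\max(0,1-\operatorname{dist}_\infty(t,T_2)/\lambda)$ and $v=\zeta u_{\lambda'}$. The cutoff $\zeta$ equals $1$ on $T_2$ and vanishes off $T_1$. By (3.3), $\int H_0v\,d\mu\ge1/n$ and $\|\nabla v\|_q\lesssim1$. Moreover, $v$ is locally constant on $T_2\cap\{\min_j|t_j|>\lambda'\}$, which contains $\{\chi\ne0\}$. Lemma 3.7 gives $\mathcal X\gtrsim1$.

*The case $p>2$: the set $S$ insulates.* In case (a), we route the residual $\tilde g$ through the region $|z|>z_0$, where there is no insulation. Let $a(z)=\kappa^{-1}\mathbf 1_{\{|z|>z_0\}}$. It has mean one and $\|a\|_p=\kappa^{-1/q}\le2\Lambda$. By Lemma 2.3(i), $1-a$ has a one-dimensional flux $J_0(z)$ with $\|J_0\|_p\le C\Lambda$. Then
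$$V''=V+a(z)V'(t)+\tilde g(t)J_0(z)\,e_z$$
is a flux for $H_0$, and it vanishes wherever $w\ne0$. Using the flux $we_z+V''$ for $H$, we obtain
$$\mathcal X\le\|V''\|_p^p\lesssim\Lambda^pn^{-bp}.$$

In case (b), take $v=u_\lambda$. Outside a set of measure $\xi$, the condition $w=0$ implies that $t\in T_1$ or $|z|>z_0$. By (3.3),
$$\|\mathbf 1_{\{w=0\}}\nabla v\|_q\lesssim\Lambda^{-1}+(\kappa+\xi)^{1/q}\lesssim\Lambda^{-1}.$$
Lemma 3.7 gives $\mathcal X\gtrsim\Lambda^p$.

For both ranges of $p$, the hidden exponents do not depend on $b$. A large $b$ therefore separates (a) from (b) by a factor of two. $\square$

### 3.4 Proofs of the main theorems

*Proof of Theorem 3.3.* Fix $b$ as in Proposition 3.8, and work in dimension $n+1$. Dividing $H$ by a known power of $n$ gives a function $g$ with $\|g\|_{C^k}\le1$.

Suppose an algorithm estimates $\|g\|_{-1,p}$ to within $n^{-C}$ using $M$ queries. If $C$ is large, this determines $\|H\|_{-1,p}^p$ to within $\Delta/5$ using $M$ network queries. Since $|w|\le R$, Monte Carlo estimates $I_0$ to within $\Delta/5$, with probability $0.99$, using polynomially many further queries.

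Compare the difference of the two estimates with $3\Delta/2$. This test identifies each of $\mathsf N_0$ and $\mathsf N_1$ correctly with probability at least $2/3-0.02$. By Proposition 3.6(c), $M$ plus a polynomial in $n$ exceeds $2^{cn/\log n}$. $\square$

*Proof of Theorem 3.2.* Let $C_1\ge1$ be the accuracy exponent in Theorem 3.3 for $\alpha=0$. Take $\Phi=\eta g$ with $\eta=n^{-2C_1}$. By Lemma 2.3,
$$W_p(\gamma_n,\nu)=\eta\|g\|_{-1,p}+O(\eta^2).$$
An estimate of the left side to within $\eta^2$ determines $\|g\|_{-1,p}$ to within $O(\eta)$, which is below $n^{-C_1}$. $\square$

*Proof of Theorem 3.1.* Let $C_1$ be the accuracy exponent in Theorem 3.3 for the given $\alpha$, and put $n=\lfloor\varepsilon^{-1/(3C_1)}\rfloor$. Take $\mathcal G(x)=c_0\sqrt\varepsilon\,g(x_1,\dots,x_n)$, with a small constant $c_0$. By Lemma 2.4, an estimate of $U_p^{1/p}$ to within $O(\varepsilon)$ determines $\|g\|_{-1,p}$ to within $O(\sqrt\varepsilon)$, which is below $n^{-C_1}$. This proves (i).

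For (ii), use the reference designs $\tau\sin x_1$ with $\tau\in\varepsilon\mathbb Z\cap[0,\sqrt\varepsilon]$. By Lemma 2.4, their values of $U_p^{1/p}$ are $c'\tau+O(\varepsilon)$ for a known constant $c'>0$. For small $c_0$, the value for $\mathcal G$ is below $c'\sqrt\varepsilon/2$.

Run the selection algorithm on $\mathcal G$ against each reference design, taking majorities over $O(\log(1/\varepsilon))$ runs. With high probability, the least $\tau$ for which the reference design is selected determines the value for $\mathcal G$ to within $O(\varepsilon)$. This multiplies the number of queries by only a power of $1/\varepsilon$, so the previous paragraph applies. $\square$

## 4 Algorithms

### 4.1 General exponents and the classical criteria

**Theorem 4.1.** Let Assumption 2.1 hold, let $L\le1$, and let $\varepsilon$ be small.

(i) For every $p\in[1,\infty)$, $N_p(\varepsilon,L)\le\exp(\varepsilon^{-C})$.

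(ii) EIG and NSD can be estimated on $\mathfrak G(L)$ with mean absolute error $CM^{-1/2}$ from the values of $\mathcal G$ at $M$ prior samples.

*Proof.* Let $\pi(y)=\mathbb E\,\varphi(y-\mathcal G(X))$ be the evidence. If $|\mathcal G|\le1$, then
$$e^{-1-|y|}\le\varphi(y-\mathcal G)/\varphi(y)\le e^{|y|}. \tag{4.1}$$

*Claim (i).* Let $\mathcal G_*$ be another measurable map bounded by $1$, and put $d=\|\mathcal G-\mathcal G_*\|_2$. The posterior densities with respect to $\mu$ differ by at most $Ce^{C|y|}d$ in $L^2(\mu)$. The evidences differ by at most $Ce^{C|y|}\varphi(y)d$. Using the bound $W_p^p(\nu,\nu')\le2^p\int\|x\|^p\,d|\nu-\nu'|$ from [21, Thm. 6.15] and the triangle inequality, we obtain
$$|U_p(\mathcal G)^{1/p}-U_p(\mathcal G_*)^{1/p}|\le Cd^{1/p}. \tag{4.2}$$

Setting all coordinates after the $n$th to zero changes $\mathcal G$ by at most $(\sum_{j>n}c_j)^{1/2}$ in $L^2(\mu)$. So $n=\varepsilon^{-C}$ coordinates suffice. Query $\mathcal G$ on a grid in these coordinates whose side length and inverse mesh are large powers of $1/\varepsilon$. Let $\mathcal G_*$ be the nearest-point interpolant, and output $U_p(\mathcal G_*)^{1/p}$.

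*Claim (ii).* Put $a(y)=\mathbb E[X\varphi(y-\mathcal G(X))]$. Up to known additive constants, EIG equals $-\int\pi\log\pi\,dy$ and NSD equals $\int\|a\|^2/\pi\,dy$.

Replace $\pi$ and $a$ by their sample averages. By (4.1), both have root mean square error at most $CM^{-1/2}\varphi(y)e^{|y|}$. The ratio of the true or estimated evidence to $\varphi$ also obeys the bounds in (4.1). Hence both integrands have mean absolute error at most $CM^{-1/2}\varphi(y)e^{C|y|}$, which is integrable in $y$. $\square$

### 4.2 The Wasserstein-2 criterion

**Theorem 4.2.** There is a universal $L_0>0$ such that the following hold for small $\varepsilon$.

(i) Let $\mu=\mathcal N(0,C_0)$ on $\mathbb R^n$ with $0<C_0\le I$, and let $\nu\propto e^{-\Phi}\mu$ with $\|\Phi\|_{C^1}\le L\le L_0$. Then $W_2(\mu,\nu)$ can be estimated with mean absolute error $\varepsilon$ from $(n/\varepsilon)^{C(1+\log\varepsilon/\log L)}$ values of $\Phi$.

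(ii) Under Assumption 2.1, $N_2(\varepsilon,\sqrt\varepsilon)\le\varepsilon^{-C}$. Moreover, $N_2(\varepsilon,L)\le\exp(C\log^2(1/\varepsilon))$ for $L\le c/\sqrt{\log(1/\varepsilon)}$.

*Proof.* For (i), we solve the Monge–Ampère equation by a contraction and simulate its iterates.

*Linear estimates.* Let $\mathcal P_t$ be the semigroup generated by $\mathcal L=\Delta-C_0^{-1}x\cdot\nabla$. With $Z\sim\gamma_n$, we have $\mathcal P_tg(x)=\mathbb E\,g(X^x_t)$, where
$$X_t^x=e^{-tC_0^{-1}}x+Q_t^{1/2}Z,\qquad Q_t=C_0(I-e^{-2tC_0^{-1}})\le2tI.$$
Put $B_t=e^{-tC_0^{-1}}Q_t^{-1/2}$. Gaussian integration by parts gives
$$\mathcal R_tg(x):=(C_0^{-1/2}\nabla\mathcal P_tg,\ \nabla^2\mathcal P_tg)(x)=\mathbb E[g(X_t^x)\,\Xi_t],$$
where $\Xi_t=(C_0^{-1/2}B_tZ,\ B_t(ZZ^\top-I)B_t)$. Matrices in such pairs carry the Hilbert–Schmidt norm.

Since $e^{2s}-1\ge2se^s$, both $\|B_t\|_{\rm op}^2$ and $\|C_0^{-1/2}B_t\|_{\rm op}$ are at most $e^{-t/4}/t$. Bessel's inequality yields
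$$|\mathcal R_tg(x)|\le2t^{-1}e^{-t/4}\operatorname{Var}(g(X_t^x))^{1/2}.$$

Let $[g]$ be the Hölder seminorm of order $1/2$. By inf-convolution, $g$ is uniformly within $[g]t^{1/4}$ of a function with Lipschitz constant $[g]t^{-1/4}$. The Poincaré inequality then bounds the standard deviation above by $C[g]t^{1/4}$. In the same way, $|\nabla\mathcal P_tg|\le C[g]t^{-1/4}$. Writing $\mathcal R_t=\mathcal R_{t/2}\mathcal P_{t/2}$ for the second bound, we get
$$|\mathcal R_tg|\le C[g]t^{-3/4}e^{-t/4},\qquad|\mathcal R_tg(x)-\mathcal R_tg(x')|\le C[g]t^{-5/4}|x-x'|. \tag{4.3}$$

Let $\mathcal Rg=-\int_0^\infty\mathcal R_tg\,dt$. Then $\mathcal Rg=(C_0^{-1/2}\nabla\phi,\nabla^2\phi)$, where $\mathcal L\phi=g-\mu g$. Splitting the integral at $t=|x-x'|^2$ gives the first relation below, and Bochner's identity gives the second:
$$\|\mathcal Rg\|_\infty+[\mathcal Rg]\le C_1[g],\qquad\|\mathcal Rg\|_2=\|g-\mu g\|_2. \tag{4.4}$$

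*The fixed point.* For a vector $v$ and a symmetric matrix $A$, define
$$\mathcal M(x;v,A)=\Phi(x+C_0^{1/2}v)+\tfrac12|v|^2+\operatorname{Tr}A-\log\det(I+A).$$
Let $\mathcal B$ be the ball of radius $3C_1L\le1/2$ in the variables $(v,A)$. On $\mathcal B$, the function $\mathcal M$ is $C_2L$-Lipschitz in $(v,A)$.

By (4.4), for small $L_0$ the map $g\mapsto\mathcal M(\cdot\,;\mathcal Rg)$ preserves the set $\{\|g\|_\infty\le3L,\ [g]\le3L\}$. This set is closed in $L^2(\mu)$, and the map contracts the $L^2$ distance by the factor $C_2L\le\sqrt L$. Let $g$ be the fixed point and $\phi$ the associated function.

The equation $\mathcal L\phi=\mathcal M(\cdot\,;\mathcal Rg)-\mu g$ is the change-of-variables formula stating that $x+\nabla\phi(x)$ pushes $\mu$ to $\nu$. This map is the gradient of a strongly convex $C^2$ function, so it is optimal. Thus $W_2(\mu,\nu)=\|\nabla\phi\|_2$.

*Simulation.* Fix $\tau\in(0,1)$ and a sample size $M$, and start from $\hat g_0=0$. Given $x$, average $M$ independent copies of
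$$-(\tau^{-1}-\tau)\,\hat g_j(X_t^x)\,\Xi_t,\qquad t\text{ uniform on }[\tau,1/\tau],$$
evaluating $\hat g_j$ with fresh randomness each time. Let $\hat{\mathcal R}_j(x)$ be the projection of this average onto $\mathcal B$. Set $\hat g_{j+1}(x)=\mathcal M(x;\hat{\mathcal R}_j(x))$.

Each copy has second moment at most $Cn^2\tau^{-4}$. Its mean is $\mathcal R(\mathcal P_\tau-\mathcal P_{1/\tau})\,\mathbb E\hat g_j$, and this operator has norm at most one on $L^2(\mu)$.

Let $e_j$ be the root mean square of $\hat g_j-g$ at a point drawn from $\mu$. By (4.3), the root mean square of $\hat{\mathcal R}_j-\mathcal Rg$ is at most
$$e_j'=e_j+C\tau^{1/4}+Cn\tau^{-2}M^{-1/2},$$
and $e_{j+1}\le\sqrt L\,e'_j$. Choose $\tau=c\varepsilon^4$ and $M=(n/\varepsilon)^C$. Then $e_j'\le\varepsilon/2$ for some $j\le C(1+\log\varepsilon/\log L)$.

One evaluation of $\hat{\mathcal R}_j$ uses at most $M^{j+1}$ values of $\Phi$. Multiply its first component by $C_0^{1/2}$ and take the root mean square over $\varepsilon^{-C}$ samples from $\mu$. This proves (i).

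*Claim (ii).* By (4.2), we may truncate to $\varepsilon^{-C}$ coordinates. Estimate $U_2=\mathbb E\,W_2^2(\mu,\mu^Y)$ from $\varepsilon^{-C}$ samples of $Y$. Since $W_2^2(\mu,\mu^y)\le Ce^{C|y|}$, the values $|y|>y_0=C\sqrt{\log(1/\varepsilon)}$ contribute at most $\varepsilon^3$ and can be dropped.

For the other values, apply (i) with accuracy $\varepsilon^3$ to $\Phi=\mathcal G^2/2-y\mathcal G$, whose $C^1$ norm is at most $L(1+y_0)$. This is at most $\varepsilon^{1/3}$ in the first case of (ii), and at most $L_0$ in the second. $\square$

## 5 Conclusions

For every $p\ne2$, the best worst-case error for the Wasserstein-$p$ criterion decays only as a power of $1/\log M$ in the number $M$ of forward evaluations. EIG and NSD converge at the rate $M^{-1/2}$. The obstruction applies to empirical priors, surrogate models and learned transport maps alike, and it appears in models whose posteriors are easy to sample. On those models, $p=2$ is the only exponent with polynomial cost.

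Several questions remain open. Our lower bounds concern the worst case over a smoothness class, and the hard forward maps are artificial. Particular PDE models may have structure that avoids them. The exponents in Theorems 3.1 and 4.1 do not match, and the hardness in $\mathbb R^n$ is proved at inverse polynomial accuracy, not at a fixed relative error. Finally, Theorem 4.2 requires a weak signal. We do not determine the cost of $U_2$ for strongly informative nonlinear experiments.
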